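# On the Value of Foresight in Dynamic Gaussian Signaling Games

Claude

*Autonomous unpublished manuscript*

*Abstract*— We ask whether the sender in a dynamic quadratic Gaussian signaling game benefits from knowing the future. The state and the bias are independent, stationary, nondegenerate first-order autoregressive processes, the channel is perfect, and the sender leads with an arbitrary measurable policy. Although each stage cost involves only current variables, we show that foresight strictly helps, in every dimension, unless the static equilibrium action can be induced at every stage. For scalar processes and at least two stages, it helps exactly when the autoregressive coefficients $a_x$ and $a_\theta$ differ. In this scalar case we solve the long-run game exactly, through a conformal map of the complement of two intervals. The optimal filter is irrational, and no finite preview attains its long-run value. We then derive a prophet inequality for the sender's long-run gain over silence in the scalar game. The largest ratio of the gains with and without foresight, over all variances, is asymptotic to $\pi^{-3}\log^2\frac1{1-d}$ as $d=|a_x-a_\theta|/(1-a_xa_\theta)$ tends to one.

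## I. INTRODUCTION

In a persuasion game, a sender commits to a rule for disclosing information, and a receiver with a different objective acts on what is disclosed [1], [2]. When the variables are Gaussian and the costs are quadratic, the static game is solved by a linear rule [3], [4]. Sayin, Akyol and Başar [5] studied a dynamic version in which the receiver tracks an autoregressive state, while the sender wants the action to track the state plus an autoregressive bias. They identified a conflict between stages: the message that is best today discloses too much about tomorrow. They argued that a scalar linear sender responds by adding independent noise unless the two processes have the same coefficient. The same authors later proved that pure memoryless linear policies are optimal among all causal policies, for nonsingular dynamics and messages with the dimension of the state and the bias together [6]. Infinite horizons are treated in [7].

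In these works the sender sees only the past and the present. The same is true of the finite-state theory of dynamic persuasion [8]–[10], where [10] characterizes when the static value can be sustained in the long run. The restriction looks harmless, because the costs involve only current variables and future shocks are independent of them. Lookahead is known to help when communication is scarce [11] or when actions move the state [12], but neither feature is present here.

We ask what the sender of [5] can achieve with knowledge of the future. To our knowledge this question has not been studied. We obtain three results.

1. In any dimension, foresight has strictly positive value whenever the conflict between stages is present, and it never removes that conflict. For scalar processes, foresight helps if, and only if, $a_x\ne a_\theta$. Thus the criterion proposed in [5] is exactly the condition under which the sender adds a particular kind of noise, namely future shocks.
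2. For scalar processes we find the long-run value and the optimal filter explicitly. The causal value is attained by a memoryless policy, whereas the value with foresight is not attained with any finite preview.
3. For scalar processes we prove a prophet inequality, in the sense of [13], for the sender's long-run gain. The ratio is unbounded over the class of games, and we determine its sharp growth. When the bias is large, the sender's foresight also harms the receiver.

Our starting point is Lagrangian duality for the receiver's obedience constraints, an idea taken from static information design [14], [15]. The main work is to solve the resulting dual problem, which in the long run is a nonlinear extremal problem over bounded analytic functions. The use of two-interval conformal maps in extremal problems goes back to Zolotarev and Akhiezer [16].

Section II sets up the game. Section III treats finite horizons, Section IV solves the long-run game, and Section V proves the prophet inequality. Section VI concludes.

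## II. PRELIMINARIES

The state and the bias are independent, zero-mean, stationary Gaussian processes in $\mathbb R^p$, with

$$x_{k+1}=A_xx_k+w_k,\qquad \theta_{k+1}=A_\theta\theta_k+v_k,\qquad k\in\mathbb Z. \tag{1}$$

The matrices $A_x,A_\theta$ have spectral radius less than one, and the white noises $w_k,v_k$ have positive definite covariances. We write $\Sigma_x,\Sigma_\theta$ for the covariances of $x_k,\theta_k$, and $x_1^m$ for $(x_1,\dots,x_m)$. A prime denotes transposition.

The game is played at stages $1,\dots,n$. A sender with *preview* $\ell\in\{0,1,\dots,\infty\}$ commits to Borel maps $\eta_k$ and sends

$$y_k=\eta_k(x_1^m,\theta_1^m,\nu)\in\mathbb R^r,\qquad m=\min\{k+\ell,n\}.$$

Here $r\ge p$, and the private randomization $\nu$ is a sequence of independent standard normal variables, independent of (1). We call the sender *causal* if $\ell=0$, and say that it has *foresight* if $\ell=\infty$. The receiver takes actions $u_k=\gamma_k(y_1^k)$. As in [5], the costs of the sender and the receiver are

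$$J_T=\sum_{k=1}^n\mathbb E\|x_k+\theta_k-u_k\|^2,\qquad J_R=\sum_{k=1}^n\mathbb E\|x_k-u_k\|^2 .$$

The receiver's best response is $u_k=\mathbb E\{x_k|y_1^k\}$. It satisfies the *obedience* relations

$$\mathbb E\{(x_k-u_k)u_j'\}=0,\qquad j\le k. \tag{2}$$

Conversely, suppose that a zero-mean process $u$ is jointly Gaussian with $x$ and satisfies (2). Then the messages $y_k=u_k$, padded with zeros if $r>p$, induce the actions $u_k$.

By (2), $J_T=n\operatorname{tr}(\Sigma_x+\Sigma_\theta)-G$, where

$$G=\sum_{k=1}^n\mathbb E\{\|u_k\|^2+2\theta_k'u_k\}$$

is the sender's *gain* over silence. Let $G_n^\ell$ be the supremum of $G$ over policies with preview $\ell$. A Stackelberg equilibrium is a policy attaining it. For $n=1$ the preview is irrelevant, and we write $G_1$.

## III. FINITE HORIZON EQUILIBRIUM

In this section $x,\theta,u\in\mathbb R^{np}$ are the stacked vectors. Let $\mathcal L_n$ be the set of block lower triangular matrices $\Lambda$, with $p\times p$ blocks, for which $H:=\Lambda+\Lambda'-I\succ0$. For $\Lambda\in\mathcal L_n$ define

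$$u_\Lambda=H^{-1}(\theta+\Lambda'x),\qquad \Psi_n(\Lambda)=\mathbb E\{u_\Lambda'Hu_\Lambda\}.$$

The next lemma adapts the duality of [14], [15] to a receiver who remembers past messages.

**Lemma 1.** *For every policy and every $\Lambda\in\mathcal L_n$,*

$$G=\Psi_n(\Lambda)-\mathbb E\{(u-u_\Lambda)'H(u-u_\Lambda)\}. \tag{3}$$

*Moreover, $\Psi_n$ has a minimizer $\Lambda^*$, and $G_n^\infty=\Psi_n(\Lambda^*)$. The pure linear policy $y=u_{\Lambda^*}$ is an equilibrium with foresight, and every such equilibrium induces the action $u_{\Lambda^*}$.*

*Proof.* By (2), $\mathbb E\{(x-u)'\Lambda u\}=0$. Adding twice this quantity to $G$ gives

$$G=\mathbb E\{Q(u)\},\qquad Q(u):=2u'(\theta+\Lambda'x)-u'Hu. \tag{4}$$

Completing the square yields (3).

The covariances of $x$ and $\theta$ dominate $\varepsilon I$ for some $\varepsilon>0$, and $\|H\|\le2\|\Lambda\|$. Hence

$$\Psi_n(\Lambda)\ge\varepsilon\operatorname{tr}\{H^{-1}(I+\Lambda'\Lambda)\}\ge\varepsilon\left(\operatorname{tr}H^{-1}+\|\Lambda\|/2\right).$$

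The sublevel sets of $\Psi_n$ are therefore compact in the relatively open set $\mathcal L_n$, and a minimizer exists. The derivative of $\Psi_n$ in a block lower triangular direction $\Delta$ is $2\mathbb E\{(x-u_\Lambda)'\Delta u_\Lambda\}$. It vanishes at $\Lambda^*$, so $u_{\Lambda^*}$ satisfies (2) and can be induced. The remaining claims follow from (3). $\square$

The coefficient of $\theta$ in $u_{\Lambda^*}$ is a symmetric matrix. If today's action responds to yesterday's bias, then yesterday's action must respond to today's bias. This reciprocity gives the following dichotomy.

**Theorem 1.** *Let $n\ge2$, and let $B_1x_1+C_1\theta_1$ be the single-stage equilibrium action. If*

$$(I-B_1)A_x^m\Sigma_xB_1'=C_1A_\theta^m\Sigma_\theta C_1',\qquad m=1,\dots,n-1, \tag{5}$$

*then $G_n^0=G_n^\infty=nG_1$. Otherwise*

$$G_n^0<G_n^\infty<nG_1 .$$

*For $p=1$, with $A_x=a_x$ and $A_\theta=a_\theta$, condition (5) holds if, and only if, $a_x=a_\theta$.*

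*Proof.* Put $u_k^s=B_1x_k+C_1\theta_k$. The identity in (5) holds for $m=0$ by single-stage obedience. Thus (5) says exactly that $u^s$ satisfies (2), in which case a causal sender gains $nG_1$.

Apply (3) to the block diagonal matrix whose blocks all equal a minimizer of $\Psi_1$. This shows that $G\le nG_1$, with equality only if $u=u^s$. Since $G_n^\infty$ is attained, $G_n^\infty=nG_1$ holds if, and only if, (5) holds.

It remains to show that $G_n^0=G_n^\infty$ implies $G_n^\infty=nG_1$. If $G_n^0=G_n^\infty$, then by (3), $u_{\Lambda^*}$ is an $L^2$ limit of actions induced by causal policies. Its $k$th component is therefore almost surely a function of $(x_1^k,\theta_1^k,\nu)$. That component is linear in the nondegenerate Gaussian vector $(x,\theta)$, so its coefficients on $\theta_j$ vanish for $j>k$. Hence the symmetric matrix $H^{-1}$ is block lower triangular, and so block diagonal. Then $H$ and $\Lambda^*$ are block diagonal too, and

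$$G_n^\infty=\sum_{k=1}^n\Psi_1(\Lambda^*_{kk})\ge nG_1 .$$

For $p=1$, Lemma 1 gives $C_1>0$. The two sides of (5) at $m=0$ are then equal and positive, so (5) reduces to $a_x^m=a_\theta^m$. $\square$

## IV. LONG-RUN EQUILIBRIUM

From now on $p=1$, the variances are $\sigma_x^2$ and $\sigma_\theta^2$, and $a:=a_x$ differs from $b:=a_\theta$. Define

$$d=\frac{|a-b|}{1-ab}\in(0,1),\qquad \rho=\sqrt{1-d^2}=\frac{\sqrt{(1-a^2)(1-b^2)}}{1-ab}.$$

We first compute the causal benchmark by solving the stationary form of the semidefinite program of [6].

**Proposition 1.** *The limit $g^0=\lim_nG_n^0/n$ exists, and*

$$g^0=\max_{0\le s\le1}\left\{\sigma_x^2s+2\sigma_x\sigma_\theta\,\rho\sqrt{\frac{s(1-s)}{1-d^2s}}\right\}. \tag{6}$$

*It is attained by $y_k=x_k+c\theta_k$ for some $c>0$. The maximizer $s^0$ is unique, and $J_R/n\to\sigma_x^2(1-s^0)$ along any sequence of causal policies with $G/n\to g^0$.*

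*Proof.* Let $\xi_k=(x_k,\theta_k)'$, $A=\operatorname{diag}(a,b)$ and $\Sigma=\operatorname{diag}(\sigma_x^2,\sigma_\theta^2)$. Let $M_k$ be the covariance of $\mathbb E\{\xi_k|y_1^k\}$, with $M_0=0$. The gain at stage $k$ is $(M_k)_{11}+2(M_k)_{12}$.

Causality gives $\mathbb E\{\xi_k|y_1^{k-1}\}=A\,\mathbb E\{\xi_{k-1}|y_1^{k-1}\}$, so $AM_{k-1}A\preceq M_k\preceq\Sigma$. Along any sequence of policies, each limit point $M$ of $n^{-1}\sum_kM_k$ therefore satisfies $AMA\preceq M\preceq\Sigma$. Write $M_{11}=\sigma_x^2s$, $M_{22}=\sigma_\theta^2t$ and $M_{12}=\sigma_x\sigma_\theta m$, where $s,t\in[0,1]$. Taking determinants gives

$$m^2\le\rho^2st,\qquad m^2\le(1-s)(1-t). \tag{7}$$

Adding these with weights $1-s$ and $\rho^2s$ gives $m^2(1-d^2s)\le\rho^2s(1-s)$. This proves the upper bound. The function in (6) is strictly concave with infinite slopes at the endpoints, so it has a unique maximizer $s^0\in(0,1)$. The statement about $J_R$ follows.

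Now take $y_k=x_k+c\theta_k$ with $c>0$. By stationarity and martingale convergence, $M_k$ tends to the covariance $M$ of $\mathbb E\{\xi_0|y_j,\ j\le0\}$. One scalar is observed per stage, so $M-AMA$ has rank at most one. Also $(\Sigma-M)(1,c)'=0$. Thus both inequalities in (7) are equalities, and $\sigma_x(1-s)=c\sigma_\theta m$.

We have $s>0$ because $y_k$ is correlated with $x_k$. We have $s<1$ because otherwise both variables would be known and $M=\Sigma$, contradicting the rank bound. Hence $m>0$ and

$$c^2=\frac{\sigma_x^2(1-s)(1-d^2s)}{\sigma_\theta^2\rho^2s}.$$

The right side is a decreasing bijection from $(0,1)$ onto $(0,\infty)$, so some $c$ gives $s=s^0$. $\square$

We turn to the sender with foresight. Let $\mathbb D$ be the open unit disk, $\mathbb T$ the unit circle, and $\langle F\rangle$ the mean of $F$ over $\mathbb T$. The spectral densities of the two processes are

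$$S_x(z)=\frac{\sigma_x^2(1-a^2)z}{(z-a)(1-az)},\qquad S_\theta(z)=\frac{\sigma_\theta^2(1-b^2)z}{(z-b)(1-bz)} .$$

For $F(z)=\sum_{j\in\mathbb Z}F_jz^j$ on $\mathbb T$, write $F(L)x_k=\sum_jF_jx_{k-j}$. Negative powers of $z$ thus act on the future. The following lemma reduces the game to finding one analytic function.

**Lemma 2.** *Let $\varphi$ be holomorphic near $\overline{\mathbb D}$, with real coefficients and $|\varphi|<1$ on $\overline{\mathbb D}$. Suppose that on $\mathbb T$ the complex conjugate of*

$$N=\frac{\varphi S_x-(1-\varphi)^2S_\theta}{(1-|\varphi|^2)^2}$$

*agrees with a function that is holomorphic near $\overline{\mathbb D}$ and vanishes at $0$. Put*

$$u_k^*=B(L)x_k+C(L)\theta_k,\qquad B=\frac{1-\varphi}{1-|\varphi|^2},\quad C=\frac{|1-\varphi|^2}{1-|\varphi|^2}, \tag{8}$$

$$g=\left\langle\frac{S_x+|1-\varphi|^2S_\theta}{1-|\varphi|^2}\right\rangle. \tag{9}$$

*Then $u^*$ satisfies (2) and has gain $g$ per stage, and $G_n^\infty\ge ng$. Moreover, there are $c_1,c_2>0$ such that, for every $n$ and every policy,*

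$$G\le ng+c_1-c_2\sum_{k=1}^n\mathbb E(u_k-u_k^*)^2. \tag{10}$$

*Proof.* Since $1-B=\varphi(1-\bar\varphi)/(1-|\varphi|^2)$, for $m\ge0$ we have

$$\mathbb E\{(x_k-u_k^*)u^*_{k-m}\}=\left\langle\bar z^m\left[(1-B)\bar BS_x-C^2S_\theta\right]\right\rangle=\left\langle\bar z^m(1-\bar\varphi)^2N\right\rangle=0 .$$

This is (2). Let $\lambda=1/(1-\varphi)$ and $h=\lambda+\bar\lambda-1=1/C$, and put $h_0=\min_{\mathbb T}h>0$. Then (8) reads

$$h(L)u^*_k=\theta_k+\lambda(L^{-1})x_k. \tag{11}$$

By (2), $\mathbb E\{(x_k-u_k^*)\lambda(L)u_k^*\}=0$. Adding twice this to the stage gain of $u^*$, and using stationarity and (11), shows that the stage gain equals

$$\mathbb E\{u_k^*\,h(L)u_k^*\}=\left\langle(S_\theta+|\lambda|^2S_x)/h\right\rangle=g .$$

A sender with foresight can use $\nu$ to simulate the samples outside $\{1,\dots,n\}$ from their conditional law, and then send $u_k^*$ computed from the extended path. Hence $G_n^\infty\ge ng$.

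To prove (10), let $\Lambda$ be the $n\times n$ lower triangular Toeplitz matrix with symbol $\lambda$. Then $H$ is the Toeplitz matrix with symbol $h$, so $H\succeq h_0I$. For the vectors stacked over $1,\dots,n$, put $e=\theta+\Lambda'x-Hu^*$.

By (11), $e_k$ consists only of the filter terms whose time index lies outside $\{1,\dots,n\}$. The coefficients of $\lambda$ decay geometrically, so $\mathbb E\|e\|^2$ is bounded uniformly in $n$. With $\delta=u-u^*$,

$$Q(u)-Q(u^*)=2\delta'e-\delta'H\delta\le\frac2{h_0}\|e\|^2-\frac{h_0}2\|\delta\|^2 .$$

Both $u$ and $u^*$ satisfy (2), so (4) gives $\mathbb EQ(u)=G$ and $\mathbb EQ(u^*)=ng$. This proves (10). $\square$

We now construct $\varphi$. The spectral ratio

$$R(z)=\frac{S_x(z)}{S_\theta(z)}=\frac{\sigma_x^2(1-a^2)}{\sigma_\theta^2(1-b^2)}\cdot\frac{1+b^2-b(z+1/z)}{1+a^2-a(z+1/z)}$$

is a real Möbius function of $z+1/z$, and it is nonconstant because $a\ne b$. It maps $\mathbb D$ conformally onto the complement, in the Riemann sphere $\widehat{\mathbb C}$, of

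$$\mathcal I=[R_-,R_+],\qquad R_\pm=\frac{\sigma_x^2}{\sigma_\theta^2}\left(\frac{1+d}{1-d}\right)^{\pm1}.$$

In particular, $R$ has a simple pole at $a$ and a simple zero at $b$. Put

$$W(t)=|t(t+4)(t-R_-)(t-R_+)|^{-1/2},\qquad \beta(t)=\operatorname{arsinh}\sqrt{\frac{t+4}{4\kappa}},$$

where $\kappa>0$ is determined by

$$\int_{R_-}^{R_+}\beta(t)W(t)\,dt=\pi\int_0^{R_-}W(t)\,dt. \tag{12}$$

As $\kappa$ increases, the left side decreases continuously and strictly from $\infty$ to $0$. So (12) has exactly one solution.

We also use a variable $f$, related to $t$ by

$$t=f+1/f-2. \tag{13}$$

This maps $|f|<1$ conformally onto $\widehat{\mathbb C}\setminus[-4,0]$, and $|f|=1$ onto $[-4,0]$. Let $\mathcal I'\subset(0,1)$ correspond to $\mathcal I$, and let $\Omega=\mathbb D\setminus\mathcal I'$.

**Lemma 3.** *There is a function $Y(f)$, holomorphic and zero-free near $\Omega\cup\mathbb T$, with the following properties.*

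*(i) $|Y|<1$ in $\Omega$, and $|Y|$ has the boundary values $e^{-\beta(t)}$ on $\mathcal I'$.*

*(ii) $Y$ maps $\mathbb T$ once around $\mathbb T$ with positive angular speed, and $Y(\pm1)=\pm1$.*

*(iii) $Y(\bar f)=\overline{Y(f)}$, and $Y(1/f)=1/Y(f)$ near $\mathbb T$.*

*Proof.* Let $\omega_1=\int_{R_-}^{R_+}W$, $\omega_2=\int_0^{R_-}W$ and $\alpha=\pi\omega_2/\omega_1$. The Schwarz–Christoffel integral of $[t(t+4)(t-R_-)(t-R_+)]^{-1/2}$ maps the upper half-plane onto a rectangle. The intervals $[-4,0]$ and $\mathcal I$ become opposite sides, of length $\omega_1$ and at distance $\omega_2$.

Move and scale this rectangle to $(-\alpha,0)\times(0,\pi)$, exponentiate, and reflect in the real axis. Together with (13), this gives a conformal map $\zeta$ of $\Omega$ onto the annulus $e^{-\alpha}<|\zeta|<1$, with $\mathbb T$ corresponding to the outer circle. Each bank of $\mathcal I$ covers half of the inner circle, with angular speed $\pi W(t)/\omega_1$. Equation (12) therefore says that the mean of $\beta$ over the inner circle is $\alpha$.

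Let $U$ be harmonic in the annulus, with boundary values $0$ on the outer circle and $\beta$ on the inner one. Then $U+\log|\zeta|$ has mean zero on both boundary circles, and hence on every concentric circle between them. Its flux vanishes, so it is the real part of a single-valued holomorphic function $F$. Set $Y=\zeta e^{-F}$. Then $|Y|=e^{-U}$, which gives (i).

By reflection, $Y$ continues across $\mathbb T$, where it has the winding number of $\zeta$, namely one. The Hopf lemma and the Cauchy–Riemann equations show that its angular speed is positive. Multiply $Y$ by a unimodular constant so that $Y(1)=1$.

The boundary data are symmetric under conjugation, so $\overline{Y(\bar f)}$ and $Y(f)$ have the same modulus. They agree at $1$, and hence coincide. With the reflection formula, this gives (iii). Finally, $Y(-1)$ is real and different from $Y(1)$, so it equals $-1$. $\square$

**Lemma 4.** *The formula*

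$$\varphi(z)=\frac{f-Y(f)}{1-fY(f)},\qquad f+1/f-2=R(z),\quad |f|\le1, \tag{14}$$

*defines a function that satisfies the hypotheses of Lemma 2. On $\mathbb T$,*

$$\frac{R+|1-\varphi|^2}{1-|\varphi|^2}=\frac R2+\frac12\sqrt{R(R+4+4\kappa)} . \tag{15}$$

*Proof.* We first check analyticity. Let $\Phi(f)=(f-Y)/(1-fY)$. In $\Omega$ we have $|fY|<1$. On $|f|=1$, the function $fY$ winds twice around the circle with positive speed. Hence $1-fY$ has exactly two zeros there, both simple, and they are $f=\pm1$. The numerator vanishes at both points, so $\Phi$ is holomorphic near $\Omega\cup\mathbb T$.

By Lemma 3(iii), $\Phi(1/f)=\Phi(f)$. Thus $\Phi$ descends through (13) to a holomorphic function of $t\in\widehat{\mathbb C}\setminus\mathcal I$. It follows that $\varphi$ is holomorphic in $\mathbb D$, and its coefficients are real.

Now regard $f$, $\beta$ and $Y$ as functions of $z$. The first two are holomorphic near $|z|=1$ and real on that circle. Since $|Ye^\beta|\to1$ as $|z|\uparrow1$, the reflection principle continues $Y$ across the circle. There $0<f<1$ and $|Y|=e^{-\beta}<1$, so $\varphi$ continues as well, and

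$$1-|\varphi|^2=\frac{(1-f^2)(1-|Y|^2)}{|1-fY|^2}>0,\qquad |z|=1. \tag{16}$$

The maximum principle gives $|\varphi|<1$ on $\overline{\mathbb D}$.

Next we verify the condition on $N$. By (14),

$$X:=R\varphi-(1-\varphi)^2=\frac{(\varphi-f)(1-f\varphi)}f=-\frac Yf\left(\frac{1-f^2}{1-fY}\right)^2 .$$

The quotient in parentheses is finite and nonzero, including at $f=\pm1$. Also, $f$ vanishes only at $z=a$, where it has a simple zero. Therefore $(z-a)X$ is holomorphic and zero-free near $\overline{\mathbb D}$. On $|z|=1$, equation (16) and the definition of $\beta$ give

$$\frac{|X|}{1-|\varphi|^2}=\left(\frac1f-f\right)\frac{|Y|}{1-|Y|^2}=\frac{\sqrt{R(R+4)}}{2\sinh\beta}=\sqrt{\kappa R}.$$

Hence $N=S_\theta X\cdot\kappa R/|X|^2=\kappa S_x/\bar X$, and

$$\bar N=\frac{\kappa S_x}X=\frac{\kappa\sigma_x^2(1-a^2)\,z}{(1-az)\,(z-a)X}.$$

This is holomorphic near $\overline{\mathbb D}$ and vanishes at $0$, as required.

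Finally, on $|z|=1$ we have $R=(1-f)^2/f$ and $1-\varphi=(1-f)(1+Y)/(1-fY)$. By (16), the left side of (15) equals

$$\frac{(1-f)(1/f+|Y|^2)}{1-|Y|^2}=\frac R2+\frac12\left(\frac1f-f\right)\coth\beta .$$

Since $\coth^2\beta=1+4\kappa/(R+4)$, this is (15). $\square$

We can now state the main result.

**Theorem 2.** *Let $p=1$ and $a_x\ne a_\theta$. Let $\kappa$ solve (12), and put*

$$g^\infty=\frac{\sigma_x^2}2+\frac12\left\langle\sqrt{S_x^2+4(1+\kappa)S_xS_\theta}\right\rangle. \tag{17}$$

*(i) We have $ng^\infty\le G_n^\infty\le ng^\infty+O(1)$. The equilibrium action with foresight satisfies $\sum_{k=1}^n\mathbb E(u_k-u_k^*)^2=O(1)$, where $u^*$ is given by (8) and (14).*

*(ii) The filter $C$ is not a rational function. For every finite $\ell$,*

$$\limsup_{n\to\infty}G_n^\ell/n<g^\infty .$$

*(iii) There are $c>0$ and $q\in(0,1)$ such that $G_n^\ell/n\ge g^\infty-cq^\ell$ for all $n$ and $\ell$.*

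*All constants depend only on the two processes.*

*Proof.* (i) By (15), the number $g$ in (9) equals $g^\infty$. Both claims follow from Lemma 2.

(ii) Suppose that $C$ is rational. Then so is $h=1/C$, which has no poles on $\mathbb T$. By partial fractions its analytic part is rational, so $\lambda$ and $\varphi$ are rational. By (15), $R(R+4+4\kappa)$ is then the square of a rational function. This is impossible, because it has a simple zero at $z=b$.

Let $\delta_\ell$ be the conditional variance of $u_0^*$ given $(x_j,\theta_j)_{j\le\ell}$. If $\delta_\ell=0$, then $u_0^*$ has no component on the innovations of $\theta$ after time $\ell$. Thus $C(z)/(1-bz)$, and hence $C$, has no Fourier coefficients of index below $-\ell$. Being real on $\mathbb T$, $C$ would be a trigonometric polynomial, which we have just excluded. So $\delta_\ell>0$.

Every policy with preview $\ell$ has $\mathbb E(u_k-u_k^*)^2\ge\delta_\ell$ for each $k$. Therefore (10) gives $G_n^\ell\le n(g^\infty-c_2\delta_\ell)+c_1$.

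(iii) Obtain $y_k$ from $u_k^*$ by deleting the terms with time index above $k+\ell$. By the Markov property, a sender with preview $\ell$ can generate this process. Samples before stage $1$ are simulated from $(x_1,\theta_1)$. Samples after stage $n$ are simulated from $(x_n,\theta_n)$, which is known by the time they are needed.

The coefficients of $B$ and $C$ decay geometrically. Hence the spectral density of $y-u^*$ is at most $\varepsilon^2$, with $\varepsilon=O(q^\ell)$ for some $q<1$. The spectral density of $u^*$ is at least some $m^2>0$. For any real vector $(\alpha_j)$, in $L^2$ norm,

$$\Big\|\sum_j\alpha_j(y_j-u_j^*)\Big\|\le\varepsilon\|\alpha\|,\qquad\Big\|\sum_j\alpha_ju_j^*\Big\|\ge m\|\alpha\| .$$

Let $P$ and $\tilde P$ be the orthogonal projections onto the spans of $u_1^*,\dots,u_k^*$ and of $y_1,\dots,y_k$. If $\varepsilon\le m/2$, then

$$\|P-\tilde P\|\le\|(I-\tilde P)P\|+\|(I-P)\tilde P\|\le3\varepsilon/m .$$

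The induced action is $\tilde Px_k$, while $Px_k=u_k^*$. Each stage gain is thus $g^\infty-O(\varepsilon)$, uniformly in $k$ and $n$. The finitely many remaining values of $\ell$ are covered by enlarging $c$, since $G_n^\ell\ge0$. $\square$

**Remark 1.** Minimizing $\Psi_1$ gives $G_1=\frac12\sigma_x^2+\frac12\sqrt{\sigma_x^4+4\sigma_x^2\sigma_\theta^2}$. Thus (17) is the static formula applied at each frequency, with the power of the bias multiplied by the same factor $1+\kappa$ at all frequencies.

## V. A PROPHET INEQUALITY

We now compare (6) with (17). Let $K(k)=\int_0^{\pi/2}(1-k^2\sin^2t)^{-1/2}dt$ be the complete elliptic integral, and define

$$\mu(d)=\frac{\pi K(\rho)}{2K(d)},\qquad \Gamma(d)=\frac{1+\rho}\pi K(d)\coth\mu(d).$$

**Theorem 3.** *Let $p=1$ and fix $a_x\ne a_\theta$.*

*(i) The ratio $g^\infty/g^0$ tends to $\Gamma(d)$ as $\sigma_\theta/\sigma_x\to\infty$, and*

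$$\Gamma(d)\le\sup_{\sigma_x,\sigma_\theta>0}\frac{g^\infty}{g^0}\le\max\{\Gamma(d),\,1+\rho\}.$$

*The supremum equals $\Gamma(d)$ for all $d$ close enough to one, and*

$$\Gamma(d)\sim\frac1{\pi^3}\log^2\frac1{1-d}\qquad(d\to1).$$

*(ii) Fix $\sigma_x$ and let $\sigma_\theta\to\infty$. The receiver's long-run cost per stage tends to $\sigma_x^2\rho/(1+\rho)$ against an optimal causal sender, and to $\sigma_x^2/2$ against an optimal sender with foresight.*

*Proof.* Put $\varepsilon=\sigma_x^2/\sigma_\theta^2$ and $\tau=(1+d)/(1-d)$. The substitution $t=\varepsilon s$ turns (12) into

$$\int_{1/\tau}^{\tau}\operatorname{arsinh}\sqrt{\frac{1+\varepsilon s/4}\kappa}\;W_\varepsilon(s)\,ds=\pi\int_0^{1/\tau}W_\varepsilon(s)\,ds,$$

where $W_\varepsilon(s)=|s(1+\varepsilon s/4)(s-1/\tau)(s-\tau)|^{-1/2}$. Both sides are analytic in $(\varepsilon,\kappa)$ for small $|\varepsilon|$ and $\kappa>0$, and the left side has a negative derivative in $\kappa$. By the implicit function theorem, $\kappa$ is analytic in $\varepsilon$ near $0$.

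At $\varepsilon=0$, reduction to Legendre form and Landen's transformation [16] give

$$\int_0^{1/\tau}W_0=\frac2{\sqrt\tau}K\!\left(\frac{1-d}{1+d}\right)=\frac{1+d}{\sqrt\tau}K(\rho),$$

$$\int_{1/\tau}^\tau W_0=\frac2{\sqrt\tau}K\!\left(\frac{2\sqrt d}{1+d}\right)=\frac{2(1+d)}{\sqrt\tau}K(d).$$

Hence $\operatorname{arsinh}(\kappa^{-1/2})=\mu(d)$ at $\varepsilon=0$, that is, $\sqrt{1+\kappa}=\coth\mu(d)$.

The functions $P_a=S_x/\sigma_x^2$ and $P_b=S_\theta/\sigma_\theta^2$ are the Poisson kernels at $a$ and $b$. A change of variable by the disk automorphism taking $(a,b)$ to $(0,d)$ gives

$$\left\langle\sqrt{P_aP_b}\right\rangle=\rho\left\langle|1-dz|^{-1}\right\rangle=\frac2\pi\rho K(d).$$

Therefore (17) takes the form

$$g^\infty=\frac{\sigma_x^2}2+\sigma_x\sigma_\theta F(\varepsilon),\qquad F(\varepsilon)=\left\langle\sqrt{(1+\kappa)P_aP_b+\varepsilon P_a^2/4}\right\rangle, \tag{18}$$

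where $F$ is analytic near $0$ and $F(0)=2\rho\,\Gamma(d)/(1+\rho)$.

On the causal side, $s(1-s)/(1-d^2s)$ has its unique maximum $(1+\rho)^{-2}$ at $s=1/(1+\rho)$. By (6),

$$\frac{\sigma_x^2+2\rho\sigma_x\sigma_\theta}{1+\rho}\le g^0\le\sigma_x^2+\frac{2\rho\sigma_x\sigma_\theta}{1+\rho}. \tag{19}$$

Together with (18), this shows that $g^\infty/g^0\to\Gamma(d)$.

For the upper bound, fix the variances and put $V=\mathbb E(u_k^*)^2\le\sigma_x^2$ and $m=2\mathbb E\{\theta_ku_k^*\}/\sigma_\theta$. If the bias instead has standard deviation $\sigma$, the sender can rescale it and induce the same process $u^*$. Writing $g^\infty(\sigma)$ for the value of that game, we obtain

$$g^\infty(\sigma)\ge V+m\sigma\quad\text{for all }\sigma>0,\qquad\text{with equality at }\sigma=\sigma_\theta. \tag{20}$$

Letting $\sigma\to\infty$ gives $m\le\sigma_xF(0)$. Hence

$$g^\infty\le\sigma_x^2+\Gamma(d)\frac{2\rho\sigma_x\sigma_\theta}{1+\rho}.$$

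Termwise comparison with the lower bound in (19) gives $g^\infty\le\max\{\Gamma(d),1+\rho\}\,g^0$.

As $d\to1$, we have $K(\rho)\to\pi/2$ and $K(d)\sim\frac12\log\frac1{1-d}$. Thus $\coth\mu(d)\sim4K(d)/\pi^2$ and $\Gamma(d)\sim4K(d)^2/\pi^3$. In particular, $\Gamma(d)>2$ for $d$ near one. This proves (i).

For (ii), the maximizer in (6) tends to $1/(1+\rho)$ as $\sigma_\theta\to\infty$, so Proposition 1 gives the causal limit. With foresight, Theorem 2(i) gives $J_R/n\to\sigma_x^2-V$. For large $\sigma_\theta$, the line in (20) is tangent to the differentiable function (18). Therefore

$$V=g^\infty-\sigma_\theta\frac{\partial g^\infty}{\partial\sigma_\theta}=\frac{\sigma_x^2}2+2\sigma_x\sigma_\theta\,\varepsilon\frac{dF}{d\varepsilon}\longrightarrow\frac{\sigma_x^2}2 .\qquad\square$$

**Remark 2.** For a white bias, $d=|a_x|$. At $a_x=0.9$, $0.99$ and $0.999$, the values of $\Gamma$ are approximately $1.28$, $1.94$ and $2.99$. At $a_x=0.999$ and in the limit of a large bias, a causal sender leaves about $4\%$ of the state variance unexplained. A sender with foresight leaves $50\%$.

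## VI. CONCLUSIONS

In the signaling game of [5], the sender's causality is a binding constraint whenever there is a conflict between stages. For scalar processes with different coefficients, removing it replaces a memoryless long-run solution by an explicit two-sided irrational filter. The resulting gain can exceed the causal gain by an arbitrarily large factor.

The dichotomy of Theorem 1 holds in every dimension, but the explicit solution uses the fact that the scalar spectral ratio is a conformal map of the disk. We have not obtained such a formula for vector or higher-order processes. We also leave open whether $\Gamma(d)$ is the exact prophet constant in the range where $\Gamma(d)<1+\rho$.
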